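# Analysis of Off-Policy $n$-Step TD-Learning with a Clipped Importance Sampling Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy $n$-step temporal difference (TD) learning with linear function approximation is stable for large $n$, but its importance sampling ratio is then so variable that it is often clipped. This paper determines what the clipped algorithm learns. The first part treats the model-based operator. As $n$ grows, its fixed point loses all dependence on the clipping level and tends to the value function of the *Chernoff chain* of the target and behavior policies. This chain changes the dynamics of the environment, so the limit can lie far from the value of every policy. We give an approximation with the sharp rate $n^{-1/2}$, uniformly in the clipping level and the discount factor. We also prove that every nonnegative function of the ratio with subexponential relative variance asymptotically performs no off-policy correction. The second part proves convergence of the model-free algorithm. It also shows that stopping the ratio, instead of clipping it, gives a bias that decays in the threshold with the optimal exponent.

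## 1 Introduction

TD-learning is the standard method for policy evaluation in reinforcement learning [1]. With linear function approximation, it converges on-policy and may diverge off-policy [2]. A long bootstrapping horizon is one remedy [3, 4]. In particular, Lim and Lee [4] prove that off-policy $n$-step TD-learning converges for all large $n$, and that its solution approaches the projection of the true value function as $n\to\infty$.

The algorithm of [4] multiplies the whole $n$-step error by a product $\rho$ of $n$ likelihood ratios. To control the variance, the experiment of that paper uses $\min\{\rho,9\}$ instead. Its rewards are zero, so any resulting bias is invisible. The theory asks for a large $n$, and a large $n$ is what makes clipping necessary. This raises the question studied here: *does a long horizon still stabilize the clipped algorithm, and which value function does it then learn?*

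Other forms of clipping are better understood. Retrace [5] clips one-step ratios inside a trace and keeps the correct fixed point. V-trace [6] evaluates a policy proportional to $\min\{\pi,c\beta\}$, where $\pi$ and $\beta$ are the target and behavior policies and $c$ is the clipping level. Clipping running products inside a trace keeps the fixed point but can destroy contraction [7]. For importance sampling estimators, earlier work treats truncation [8], the required sample size [9], the growth of variance with the horizon [10], and the worst-case bias of bounded weights for one decision [11]. To our knowledge, the fixed point produced by clipping the ratio of a whole window has not been identified.

We show that it is within $O(n^{-1/2})$ of the value function of an explicit Markov chain that depends on $(n,c)$ only through $n^{-1}\ln c$. For every fixed $c$, the limit is the same chain. Outside a degenerate case, the true value is recovered for all rewards exactly when $c\ge e^{nH-o(n)}$, where $H$ is the relative entropy rate. Masking and smooth shrinkage have the same limit as clipping. Stability at large $n$ survives, although the horizon bound of [4] does not. Lastly, we establish almost sure convergence and give a bounded weight that avoids the persistent bias.

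The probabilistic ideas have classical origins. Tilted chains appear in [12], and their role as conditional limits in [13]. The decay of the mean weight is of Chernoff and Bahadur–Rao type [14, 15]. We use Nagaev's spectral method [16], the exchangeability of excursions [17], and a symmetry argument in the spirit of Csiszár [18]. Our contribution is the identification of the TD solution, with estimates uniform in $n$, $c$ and the discount factor, and its consequences.

## 2 Preliminaries

### 2.1 Notation

We write $\|x\|_D=\sqrt{x^\top Dx}$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded above and away from zero for large $n$. The letter $C$ denotes a constant that may change between occurrences. It depends only on the transition kernel and the two policies, and never on $n$, $c$, the discount factor, the rewards or the features.

### 2.2 Markov decision process

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$ and $|r(s,a,s')|\le r_{\max}$. Put $V_{\max}=r_{\max}/(1-\gamma)$. The state transition matrices of the two policies are $P^\pi$ and $P^\beta$. The following assumption holds throughout.

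**Assumption 1.** $P^\pi$ is irreducible and aperiodic, and $\beta(a|s)>0$ whenever $\pi(a|s)>0$.

Then $P^\beta$ is also irreducible and aperiodic. Let $d^\pi,d^\beta$ be the stationary distributions, $D^\beta=\operatorname{diag}(d^\beta)$, and $d_{\min}=\min_s d^\beta(s)$. The feature matrix $\Phi$ has rows $\phi(s)^\top$ and full column rank.

A transition $(s,a,s')$ is *feasible* if $\pi(a|s)P(s'|s,a)>0$, and a path is feasible if all its transitions are. Define
$$\rho_n=\prod_{k=0}^{n-1}\frac{\pi(a_k|s_k)}{\beta(a_k|s_k)}.$$
On feasible transitions and paths, put $\ell(s,a)=\ln\frac{\pi(a|s)}{\beta(a|s)}$ and $L_n=\ln\rho_n$.

A *kernel* $Q(a,s'|s)$ is a joint law of the action and the next state. Its path law from $s$ is $\mathbb P^Q_s$, and its value function is $V^Q(s)=\mathbb E^Q_s\sum_{k\ge0}\gamma^kr(s_k,a_k,s_{k+1})$. A policy $\pi$ is identified with the kernel $\pi(a|s)P(s'|s,a)$.

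### 2.3 Review of $n$-step TD-learning

Given a window $(s_0,a_0,\dots,s_n)$ generated by $\beta$, let $G=\sum_{k<n}\gamma^kr(s_k,a_k,s_{k+1})$ and update
$$\theta_{i+1}=\theta_i+\alpha_i\,\omega\,\big(G+\gamma^n\phi(s_n)^\top\theta_i-\phi(s_0)^\top\theta_i\big)\phi(s_0).\tag{1}$$
The *weight* $\omega$ is a nonnegative function of the window such that $w(s):=\mathbb E^\beta_s[\omega]>0$ for all $s$. The analysis in [4] concerns $\omega=\rho_n$. For the clipped weight $\omega=\min\{\rho_n,c\}$, we replace the subscript $\omega$ below by $n,c$.

## 3 Clipped multi-step Bellman operator

Let $\mu_s$ be the law of the window with density $\omega/w(s)$ with respect to $\mathbb P^\beta_s$, and define
$$(T_\omega x)(s)=\mathbb E_{\mu_s}[G+\gamma^nx(s_n)].$$
When $s_0\sim d^\beta$, the mean direction of (1) is
$$\Phi^\top D^\beta\operatorname{diag}(w)\,\big(T_\omega(\Phi\theta)-\Phi\theta\big).\tag{2}$$
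The linear part of $T_\omega$ is $\gamma^nM$ for a stochastic matrix $M$. Hence $T_\omega$ has a unique fixed point $V_\omega$, and $\|V_\omega\|_\infty\le V_{\max}$. This is the function that (1) approximates. To describe it, we need the following kernels.

**Definition 1.** For $t\in\mathbb R$, let
$$K_t(s,s')=\sum_{a:\pi(a|s)>0}\pi(a|s)^t\beta(a|s)^{1-t}P(s'|s,a).$$
Let $e^{\Lambda(t)}$ be its Perron eigenvalue, and $h_t>0$ its right Perron vector with entries summing to one. The *tilted kernel*, supported on the feasible transitions, is
$$Q_t(a,s'|s)=\pi(a|s)^t\beta(a|s)^{1-t}P(s'|s,a)\,\frac{h_t(s')}{e^{\Lambda(t)}h_t(s)}.$$
We write $\mathbb P^t_s$, $\mathbb E^t_s$ and $V_t$ for its path law, expectation and value function. Let $t(\kappa)$ be the largest minimizer of $\Lambda(t)-\kappa t$ on $[0,1]$, and set
$$t_*=t(0),\qquad Q_*=Q_{t_*},\qquad V_*=V_{t_*},\qquad I_*=-\Lambda(t_*).$$
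We call $Q_*$ the *Chernoff chain*. The number $I_*$ is the Chernoff information rate.

Every $K_t$ has the zero pattern of $P^\pi$, so $\Lambda$ and $h_t$ are analytic. Moreover, $Q_1$ is the target policy and $\Lambda(1)=0$. Multiplying along a path shows that, for any function $F$ of the window that vanishes on infeasible paths,
$$\mathbb E^\beta_s[F]=e^{n\Lambda(t)}h_t(s)\,\mathbb E^t_s\big[F\,e^{-tL_n}/h_t(s_n)\big].\tag{3}$$

**Lemma 1.** *The following statements hold.*

1. *$\Lambda'(t)$ is the stationary mean of $\ell$ under $Q_t$. In particular,*
$$H:=\Lambda'(1)=\sum_s d^\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\beta(\cdot|s)\big).$$
2. *Either $\Lambda''>0$ everywhere, or $\ell(s,a)=H+v(s)-v(s')$ on feasible transitions for some $v$. In the latter case, called degenerate, $\Lambda$ is affine and $Q_t=Q_1$ for all $t$.*
3. *If $\pi\ne\beta$ have the same support, the problem is nondegenerate and $0<t_*<1$.*

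*Proof.* Put $v_t=\partial_t\ln h_t$ and
$$\xi_t=\partial_t\ln Q_t=\ell(s,a)-\Lambda'(t)+v_t(s')-v_t(s).$$
Differentiating $\sum_{a,s'}Q_t=1$ twice shows that $\xi_t$ and $\xi_t^2+\partial_t\xi_t$ have zero conditional mean given $s$. Stationary averaging gives item 1 and shows that $\Lambda''(t)$ is the stationary mean of $\xi_t^2$.

If $\Lambda''$ vanishes somewhere, then $\ell=\kappa+v(s)-v(s')$ for some $\kappa$ and $v$. Substitution gives $h_t\propto e^{(t-1)v}$, $\Lambda(t)=(t-1)\kappa$ and $Q_t=Q_1$ for every $t$. This proves item 2. In item 3, $\Lambda(0)=\Lambda(1)=0$ and $H>0$. Thus $\Lambda$ is not affine, so it is strictly convex with an interior minimum. ∎

The next two lemmas are proved in Appendix A.

**Lemma 2.** *In the nondegenerate case, there is a constant $B$ such that, for all $t\in[0,1]$, $s\in\mathcal S$, $n\ge1$ and all intervals $\mathcal I$,*
$$\big|\mathbb P^t_s(L_n\in\mathcal I)-\mathcal N\big(n\Lambda'(t),n\Lambda''(t)\big)(\mathcal I)\big|\le B/\sqrt n .$$

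**Lemma 3.** *Let $Q$ be $\beta$ or one of the kernels $Q_t$, $t\in[0,1]$. Suppose that each $\mu_s$ has a density $Z$ with respect to $\mathbb P^Q_s$ that is a function of $(\rho_n,s_n)$. Put $n_1=\lfloor n/2\rfloor$ and*
$$Z_1=\mathbb E^Q_s[Z\mid s_0,a_0,\dots,s_{n_1}],\qquad Z_2=\mathbb E^Q_s[Z\mid s_{n_1},a_{n_1},\dots,s_n].$$
*If $\mathbb E^Q_s Z_i^2\le\chi$ for $i=1,2$ and all $s$, then, with $\varepsilon=\sqrt{\ln(2\chi)/n}$:*

1. $\|V_\omega-V^Q\|_\infty\le CV_{\max}\,\varepsilon$.
2. *$|\mu_s(\mathcal B)-\mathbb P^Q_s(\mathcal B)|\le C\sqrt k\,\varepsilon$ for every event $\mathcal B$ determined by the first $k\le n$ transitions.*

We can now prove the main result.

**Theorem 1.** *For all $n\ge1$, $c>0$, $\gamma\in(0,1)$ and all rewards,*
$$\big\|V_{n,c}-V_{t(n^{-1}\ln c)}\big\|_\infty\le\frac{C\,V_{\max}}{\sqrt n}.$$

*Proof.* Both vectors are bounded by $V_{\max}$, so we may assume that $n$ exceeds any constant depending on $(P,\pi,\beta)$. Put $y_0=\ln c$, $t=t(y_0/n)$, and
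$$g(y)=\min\{e^{(1-t)(y-y_0)},\,e^{-t(y-y_0)}\}\le1 .$$
On feasible paths, $\min\{\rho_n,c\}=c^{1-t}e^{tL_n}g(L_n)$. By (3), the density of $\mu_s$ with respect to $\mathbb P^t_s$ is
$$Z=\frac{g(L_n)/h_t(s_n)}{\mathbb E^t_s[g(L_n)/h_t(s_n)]}.\tag{4}$$
By Lemma 3, it suffices to show that $Z_1,Z_2\le C$. The entries of $h_t$ are bounded away from zero uniformly on $[0,1]$. In the degenerate case, $|L_n-nH|\le C$ and $\ln g$ is 1-Lipschitz, so $Z\le C$.

In the nondegenerate case, put $\Omega=\min\{\sqrt n,\,1/\min(t,1-t)\}\ge1$, with $1/0=\infty$. We claim that
$$\sup_{x\in\mathbb R,\ s'}\mathbb E^t_{s'}g(x+L_j)\le\frac{C\,\Omega}{\sqrt n}\quad(j\ge n/3),\qquad \mathbb E^t_sg(L_n)\ge\frac{\Omega}{C\sqrt n}.\tag{5}$$

By Lemma 2, $x+L_j$ lies in any given unit interval with probability at most $C/\sqrt n$. The suprema of $g$ on the intervals $[y_0+i,y_0+i+1]$, $i\in\mathbb Z$, sum to at most $4/\min(t,1-t)$. Together with $g\le1$, this gives the upper bound.

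For the lower bound, suppose first that $t\le1/2$. If $t>0$, then $y_0=n\Lambda'(t)$. If $t=0$, then $y_0\le n\Lambda'(0)$. In both cases, for any $\Gamma\ge1$,
$$g\ge e^{-\Gamma}\quad\text{on}\quad\mathcal I=[n\Lambda'(t),\,n\Lambda'(t)+\Gamma\Omega].$$
For $t>1/2$, the same holds on $\mathcal I=[n\Lambda'(t)-\Gamma\Omega,\,n\Lambda'(t)]$. The Gaussian law in Lemma 2 gives $\mathcal I$ a mass of at least $b_0\min\{1,\Gamma\Omega/\sqrt n\}$, where $b_0>0$ depends only on $\max_{[0,1]}\Lambda''$. Choose $\Gamma=\max\{1,2B/b_0\}$. For $n\ge\Gamma^2$, this mass is at least $2B/\sqrt n$, so $\mathbb P^t_s(L_n\in\mathcal I)$ is at least half of it. Thus $\mathbb P^t_s(L_n\in\mathcal I)\ge b_0\Omega/(2\sqrt n)$, which proves (5).

The Markov property, (4) and (5) give $Z_1\le C$. Given the second part of the window, the first part has the law $\mathbb P^t_s$ conditioned on $s_{n_1}$. Hence
$$Z_2\le C\big/\min_{s'}\mathbb P^t_s(s_{n_1}=s').$$
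By Assumption 1, the denominator is bounded below for large $n$, uniformly in $t\in[0,1]$. ∎

The dependence on both $n$ and $\gamma$ is sharp; see Example 3 in Appendix B.

**Corollary 1.** *For all $n$ and $c$,*
$$\|V_{n,c}-V_*\|_\infty\le CV_{\max}\Big(\frac1{\sqrt n}+\frac{|\ln c|}{n}\Big).$$
*In the nondegenerate case, $V_{n,c_n}\to V^\pi$ for every reward function if and only if $\liminf_n n^{-1}\ln c_n\ge H$.*

*Proof.* In the degenerate case, all $V_t$ coincide. Otherwise, $t(\cdot)$ is the inverse of $\Lambda'$ clamped to $[0,1]$, and is Lipschitz. The TD error of $V_t$ has zero conditional mean under $Q_t$ and is bounded by $Cr_{\max}$; see (A.3). Its conditional mean under $Q_{t'}$ is therefore at most $Cr_{\max}|t-t'|$ in absolute value. Discounted summation gives $\|V_t-V_{t'}\|_\infty\le CV_{\max}|t-t'|$. With Theorem 1, this proves the bound and the sufficiency of the condition.

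For necessity, take $r=\xi_1$ from the proof of Lemma 1. Then $V^\pi=0$, whereas the $Q_t$-stationary mean of $V_t$ is $(\Lambda'(t)-H)/(1-\gamma)<0$ for $t<1$. If the condition fails, $t(n^{-1}\ln c_n)$ has a limit point below one. ∎

**Example 1.** If neither policy depends on the state, then $h_t$ is constant and $Q_t$ is the policy proportional to $\pi^t\beta^{1-t}$. The experiment in [4] has $\pi=(0.3,0.7)$ and $\beta=(0.76,0.24)$. The equation $\Lambda'(t_*)=0$ gives the policy $(0.535,0.465)$, to three decimals. This is what the clipped algorithm evaluates as $n\to\infty$, for $c=9$ or any other constant. Here $H\approx0.470$, so at the sufficient horizon $n=54$ reported in [4], the critical level $e^{nH}$ is about $10^{11}$.

In general, $Q_*$ is a policy of the given MDP only if $h_{t_*}$ is constant on the support of each $P(\cdot|s,a)$ with $\pi(a|s)>0$. Otherwise, clipping favors outcomes of the environment after which the two policies are harder to distinguish.

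**Example 2.** Take three states $0,+,-$ and two actions that affect neither transitions nor rewards. From $0$, the chain moves to $+$ or $-$ with equal probability. From $\pm$, it returns to $0$ with probability $p$ and otherwise stays. The rewards in the three states are $0,+1,-1$. By symmetry, *every* policy has value zero at state $0$.

Let both policies be uniform except at state $-$, where $\pi=(\frac12+\epsilon,\frac12-\epsilon)$ and $\beta=(\frac12-\epsilon,\frac12+\epsilon)$, with $0<\epsilon<\frac12$. Since $K_t=K_{1-t}$, we have $t_*=1/2$. The matrix $K_{1/2}$ is the state transition matrix with row $-$ multiplied by $b=\sqrt{1-4\epsilon^2}$. Its Perron eigenvalue $\lambda$ lies in $(1-p,1]$, and its Perron vector satisfies
$$\frac{h(+)}{h(0)}=\frac{p}{\lambda-1+p}\ge1,\qquad \frac{h(-)}{h(0)}=\frac{bp}{\lambda-b(1-p)}\le\frac{bp}{(1-b)(1-p)}.$$
As $p\to0$, the Chernoff chain moves from $0$ to $+$ with probability tending to one. It stays there with probability $(1-p)/\lambda\to1$ at each step. Thus $V_*(0)\to\gamma/(1-\gamma)$, the largest return of any path, however small $\epsilon$ is.

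**Remark 1.** When the policies have the same support, exchanging them replaces $K_t$ by $K_{1-t}$ and leaves $Q_*$ unchanged. Evaluating $\pi$ from data of $\beta$, and $\beta$ from data of $\pi$, then lead to the same function $V_*$.

One may hope that another transformation of the ratio behaves better. The next theorem covers clipping, the mask $x\mathbf 1\{x\le c\}$ and the shrinkage $cx/(c+x)$.

**Theorem 2.** *Suppose that $0<t_*<1$. Let $\psi\ge0$ be bounded by a multiple of $\min\{x,1\}$, and bounded away from zero on compact subsets of some interval $(0,x_0]$. For $\omega=\psi(\rho_n)$, as $n\to\infty$,*
$$\|V_\omega-V_*\|_\infty=O\Big(\frac{V_{\max}}{\sqrt n}\Big),\qquad w(s)\asymp\frac{e^{-nI_*}}{\sqrt n},\qquad \frac{\mathbb E^\beta_s[\omega^2]}{w(s)^2}\asymp\sqrt n\,e^{nI_*}.$$

*Proof.* The problem is nondegenerate, and $\Lambda'(t_*)=0$. Formula (4) holds with $t=t_*$ and $g(y)=\psi(e^y)e^{-t_*y}$. This function decays exponentially in both directions, which gives the upper bound in (5) with $\Omega=1$. It is bounded below on $[\ln x_0-\Gamma,\ln x_0]$. For a large fixed $\Gamma$ and all large $n$, this interval has Gaussian mass at least $2B/\sqrt n$, which gives the lower bound. The constants now also depend on $\psi$.

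The first assertion follows as in Theorem 1, and the second follows from (3) and (5). Applying the second to $\psi^2$, which satisfies the same hypotheses, gives the third. ∎

Thus, although the clipped weight is bounded, its variance relative to its squared mean remains exponential in $n$. The next result shows that removing this exponential also removes the correction.

**Theorem 3.** *Let $\omega$ be any weight that is a function of $\rho_n$, where the function may depend on $n$. Put $\chi=\max_s\mathbb E^\beta_s[\omega^2]/w(s)^2$. Then*
$$\|V_\omega-V^\beta\|_\infty\le CV_{\max}\sqrt{\ln(2\chi)/n}.$$
*In particular, $\chi=e^{o(n)}$ implies $V_\omega\to V^\beta$.*

*Proof.* Apply Lemma 3 with $Q=\beta$ and $Z=\omega/w(s)$. Jensen's inequality gives $\mathbb E Z_i^2\le\mathbb EZ^2\le\chi$. ∎

## 4 Deterministic algorithm

We now include function approximation. Let $D_\omega$ be $D^\beta\operatorname{diag}(w)$ normalized to have trace one, and let $\Pi_\omega$ be the $D_\omega$-orthogonal projection onto the range of $\Phi$. The two model-based counterparts of (1) are
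$$\Phi\theta_{k+1}=\Pi_\omega T_\omega(\Phi\theta_k),\tag{6}$$
$$\theta_{k+1}=\theta_k+\alpha\,\Phi^\top D_\omega\big(T_\omega(\Phi\theta_k)-\Phi\theta_k\big).\tag{7}$$
The latter is governed by $N_\omega=\Phi^\top D_\omega(I-\gamma^nM)\Phi$.

**Lemma 4.** *Suppose that $\gamma^n/\sqrt{\min_sD_\omega(s,s)}\le q<1$. Then $N_\omega+N_\omega^\top$ is positive definite. Iteration (6), and iteration (7) with small $\alpha>0$, converge to the unique zero $\theta_\omega$ of (2). For every $V\in\mathbb R^{|\mathcal S|}$,*
$$\|\Phi\theta_\omega-\Pi_\omega V\|_{D_\omega}\le\frac{q\,\|\Pi_\omega V-V\|_{D_\omega}+\|V_\omega-V\|_\infty}{1-q}.\tag{8}$$

*Proof.* Write $\|\cdot\|=\|\cdot\|_{D_\omega}$. We have $\|\gamma^nMx\|\le\gamma^n\|x\|_\infty\le q\|x\|$. Hence $\Pi_\omega T_\omega$ is a $q$-contraction, and $\theta^\top N_\omega\theta\ge(1-q)\|\Phi\theta\|^2$. The latter implies $\|I-\alpha N_\omega\|_2<1$ for small $\alpha$.

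From $\Phi\theta_\omega-\Pi_\omega V_\omega=\gamma^n\Pi_\omega M(\Phi\theta_\omega-V_\omega)$ and the triangle inequality, we obtain
$$\|\Phi\theta_\omega-\Pi_\omega V_\omega\|\le\frac q{1-q}\|\Pi_\omega V_\omega-V_\omega\|.$$
Since $\Pi_\omega$ and $I-\Pi_\omega$ are nonexpansive, replacing $V_\omega$ by $V$ gives (8). ∎

For clipping, the weights $w(s)$ can be exponentially small, but they remain comparable. Define
$$\underline P(s,s')=\sum_a\min\{\pi(a|s),\beta(a|s)\}P(s'|s,a),\qquad \zeta=\min_{s,s'}\max_{0\le j<|\mathcal S|}\underline P^j(s,s').$$
Assumption 1 gives $\zeta>0$.

**Theorem 4.** *Suppose that $q:=\gamma^n/\sqrt{\zeta d_{\min}}<1$. Then Lemma 4 applies to the clipped weight for every $c>0$ and every $\Phi$. With $t=t(n^{-1}\ln c)$,*
$$\|\Phi\theta_{n,c}-\Pi_{n,c}V_t\|_{D_{n,c}}\le\frac{q\,\|\Pi_{n,c}V_t-V_t\|_{D_{n,c}}+CV_{\max}/\sqrt n}{1-q}.$$

*Proof.* The inequality $\min\{xy,c\}\ge\min\{x,1\}\min\{y,c\}$, applied after the first transition, gives $w_{n+1,c}\ge\underline Pw_{n,c}$ entrywise. Since $\rho_n$ is a martingale under $\beta$, Jensen's inequality gives $w_{n,c}\ge w_{n+1,c}$. Therefore $w_{n,c}\ge\underline P^jw_{n,c}$ for every $j$, and $w_{n,c}(s)\ge\zeta w_{n,c}(s')$ for all $s,s'$. It follows that $D_{n,c}(s,s)\ge\zeta d_{\min}$. Now combine (8) with Theorem 1. ∎

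**Remark 2.** The factor $\zeta$ cannot be omitted. For any $n$ and $c$, Example 4 in Appendix B gives a problem that clipping destabilizes, although the unclipped algorithm is stable at every horizon.

It remains to identify the limiting projection. For this purpose only, we exclude an arithmetic obstruction.

**Assumption 2.** For all $s,s'$ and $\epsilon>0$, there are two feasible paths with the same initial state and length, ending at $s$ and $s'$, whose log-ratios differ by at most $\epsilon$.

This holds if some pair $(s,a)$ with $\pi(a|s)>0$ can lead to every state in one step, as in the experiment of [4]. It also holds if some state has three feasible loops of equal length whose log-ratios $l_0,l_1,l_2$ make $(l_1-l_0)/(l_2-l_0)$ irrational. Indeed, prefixing equally many loops to two paths shifts the difference of their log-ratios through a dense subgroup of $\mathbb R$.

**Theorem 5.** *Let $\Pi_*$ be the projection onto the range of $\Phi$ with state weights $d^\beta(s)h_{t_*}(s)$. If Assumption 2 holds, or if $V_*$ lies in the range of $\Phi$, then for every fixed $c>0$,*
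$$\lim_{n\to\infty}\Phi\theta_{n,c}=\Pi_*V_* .$$

*Proof.* By (8), Corollary 1 and $D_{n,c}(s,s)\ge\zeta d_{\min}$, we have $\Phi\theta_{n,c}-\Pi_{n,c}V_*\to0$. This settles the second case. In the first, it suffices to prove that $w_{n,c}(s)/w_{n,c}(s')\to h_{t_*}(s)/h_{t_*}(s')$.

Take paths $x,x'$ as in Assumption 2, of length $k$, with behavior probabilities $p,p'$ and ratios $\varrho,\varrho'$. Let $\mu$ be the clipped law from their common initial state, with horizon $n+k$ and level $c\varrho$. Conditioning on the first $k$ transitions shows that $\mu(x)/\mu(x')$ is within a factor $e^{\epsilon}$ of
$$\frac{p\,w_{n,c}(s)}{p'\,w_{n,c}(s')}.$$
The proof of Theorem 1 shows that Lemma 3 applies to $\mu$ for large $n$, with $\chi\le C$ and a kernel tending to $Q_*$. By item 2 of that lemma,
$$\frac{\mu(x)}{\mu(x')}\to\frac{p\,\varrho^{t_*}h_{t_*}(s)}{p'\,(\varrho')^{t_*}h_{t_*}(s')}.$$
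Every limit point of $w_{n,c}(s)/w_{n,c}(s')$ is thus within a factor $e^{2\epsilon}$ of the desired value. Let $\epsilon\to0$. ∎

Clipping therefore replaces both the function being fitted and the state weighting of the fit.

## 5 Off-policy $n$-step TD-learning with bounded weights

We consider both observation models of [4].

> **Algorithm 1** (weighted $n$-step TD-learning). Choose $\theta_0$. For $i=0,1,\dots$:
>
> 1. Obtain a window. In the i.i.d. model, draw $s_0\sim d^\beta$ and follow $\beta$ for $n$ steps. In the Markovian model, use times $i,\dots,i+n$ of a single trajectory of $\beta$.
> 2. Compute $\omega$ and apply (1).

We use the finite-state case of [2, Theorem 2]. Let $Y_i$ be a finite, irreducible and aperiodic Markov chain. Let the deterministic step-sizes be positive and nonincreasing, with $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. Let $\bar N,\bar b$ be the stationary means of $N(Y_i),b(Y_i)$, and suppose that $\bar N+\bar N^\top$ is positive definite. Then the iteration $\theta_{i+1}=\theta_i+\alpha_i(b(Y_i)-N(Y_i)\theta_i)$ converges to $\bar N^{-1}\bar b$ almost surely.

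**Theorem 6.** *With these step-sizes, Algorithm 1 converges almost surely to $\theta_\omega$ in both observation models whenever the hypothesis of Lemma 4 holds. In particular, if $\gamma^{2n}<\zeta d_{\min}$, the clipped algorithm converges to $\theta_{n,c}$ for every $c>0$.*

*Proof.* In both models, the windows form an irreducible and aperiodic chain on the windows of positive probability. By (2), $\bar N$ is a positive multiple of $N_\omega$. Apply Lemma 4 and Theorem 4. ∎

The obstruction in Theorem 3 arises because $\rho_n$ treats early and late excursions alike, while discounting does not. This suggests correcting the early steps exactly and leaving the late steps uncorrected. Suppose that $\pi\ne\beta$, let $\bar\rho>1$ be the largest one-step ratio, and define for $c\ge1$ the *stopped ratio*
$$\omega=\rho_{\min\{n,\tau\}},\qquad\tau=\min\{k\ge0:\bar\rho\,\rho_k>c\}.\tag{9}$$
A related idea, bounding eligibility traces by a history-dependent rule, appears in [19].

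Let $\eta>0$ solve $\Lambda(1+\eta)=\ln(1/\gamma)$. It exists and is unique, because $\Lambda$ is convex with $\Lambda(1)=0$ and $\Lambda'(1)>0$.

**Theorem 7.** *The following statements hold.*

1. *The weight (9) satisfies $\omega\le c$ and $w\equiv1$. Hence $D_\omega=D^\beta$, and Algorithm 1 converges when $\gamma^{2n}<d_{\min}$. For all $n$,*
$$\|V_\omega-V^\pi\|_\infty\le\frac{2V_{\max}}{1-\gamma^n}\,\frac{\max_sh_{1+\eta}(s)}{\min_sh_{1+\eta}(s)}\Big(\frac{\bar\rho}{c}\Big)^{\eta}.$$
2. *The exponent is optimal. Fix state-independent policies $\pi\ne\beta$ with $\beta>0$ on the support of $\pi$, so that $\eta$ does not depend on $P$. For all $n$ and $c\ge1$, there is an MDP with $r_{\max}=1$ satisfying Assumption 1 in which every weight with $\omega\le c\,w(s_0)$ has*
$$\|V_\omega-V^\pi\|_\infty\ge(2\bar\rho c)^{-\eta}-\frac{3\gamma^n}{1-\gamma}.$$

*Proof.* The definition of $\tau$ gives $\omega\le c$, and optional stopping gives $w\equiv1$. Under $\mu_s$, the agent follows $\pi$ before time $\tau$ and $\beta$ from then on. On $\{\tau<n\}$, the part of $G+\gamma^nV^\pi(s_n)$ accrued from time $\tau$ is bounded by $\gamma^\tau V_{\max}$. Hence
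$$|(T_\omega V^\pi-V^\pi)(s)|\le2V_{\max}\,\mathbb E^\pi_s[\gamma^\tau\mathbf 1\{\tau<n\}].$$
Since $\gamma K_{1+\eta}h_{1+\eta}=h_{1+\eta}$, the process $\gamma^k\rho_k^\eta h_{1+\eta}(s_k)$ is a positive martingale under $\pi$. Stop it at $\min\{n,\tau\}$ and use $\rho_\tau>c/\bar\rho$. This bounds the last expectation by $(\bar\rho/c)^\eta\max h_{1+\eta}/\min h_{1+\eta}$. Item 1 follows because $T_\omega$ is a $\gamma^n$-contraction in $\|\cdot\|_\infty$.

For item 2, let the states be the action strings of length at most $n$. Each action is appended to the current string, except at length $n$, where the next state is uniform on $\mathcal S$. The reward is $+1$ on entering a string whose ratio is at least $2c$, and $-1$ otherwise.

Start from the empty string $o$, and put $\mathcal B_k=\{\rho_k\ge2c\}$. Then
$$\mu_o(\mathcal B_k)\le c\,\mathbb P^\beta_o(\mathcal B_k)\le\tfrac12\mathbb P^\pi_o(\mathcal B_k).$$
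If $\sigma$ is the first $k$ with $\rho_k\ge2c$, it follows that
$$\mathbb E^\pi_oG-\mathbb E_{\mu_o}G\ge\sum_{k=1}^n\gamma^{k-1}\mathbb P^\pi_o(\mathcal B_k)\ge\mathbb E^\pi_o[\gamma^\sigma\mathbf 1\{\sigma\le n\}].$$
Here $h_{1+\eta}$ is constant. Stopping $\gamma^k\rho_k^\eta$ at $\min\{n,\sigma\}$ gives
$$1\le(2\bar\rho c)^\eta\big(\mathbb E^\pi_o[\gamma^\sigma\mathbf 1\{\sigma\le n\}]+\gamma^n\big).$$
The bootstrap terms in $V^\pi(o)$ and $V_\omega(o)$ are each bounded by $\gamma^n/(1-\gamma)$, which completes the proof. ∎

**Remark 3.** Increasing $c$ reduces the bias bound of the stopped ratio uniformly in $n$, whereas it has no effect on the long-horizon bias of the clipped ratio. The reduction can be slow, since convexity gives $\eta\le\ln(1/\gamma)/H$. By item 2, this is unavoidable in the worst case for updates of the form (1).

## 6 Conclusion

A long horizon stabilizes off-policy $n$-step TD-learning at every clipping level. However, at any fixed level the algorithm asymptotically evaluates the Chernoff chain, which need not correspond to any policy. No nonnegative function of the full ratio retains an asymptotic correction with subexponential relative variance. A stopped ratio preserves stability and has the optimal bias exponent. The analysis covers finite MDPs with an irreducible and aperiodic target chain. Absorbing chains and explicit values of the constants are not treated here.

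## References

[1] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[2] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42, 1997.

[3] Z. Chen, S. Khodadadian, and S. T. Maguluri. Finite-sample analysis of off-policy natural actor-critic with linear function approximation. *IEEE Control Syst. Lett.*, 6, 2022.

[4] H.-D. Lim and D. Lee. Analysis of off-policy $n$-step TD-learning with linear function approximation. arXiv:2502.08941, 2025.

[5] R. Munos, T. Stepleton, A. Harutyunyan, and M. G. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.

[6] L. Espeholt et al. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*, 2018.

[7] B. Daley, M. White, C. Amato, and M. C. Machado. Trajectory-aware eligibility traces for off-policy reinforcement learning. *ICML*, 2023.

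[8] E. L. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 17, 2008.

[9] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

[10] Y. Liu, P.-L. Bacon, and E. Brunskill. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *ICML*, 2020.

[11] R. Li, D. Lu, and L. Gao. Refresh or reweight? Two kinds of training-inference mismatch in LLM reinforcement learning. arXiv:2612.02058, 2026.

[12] H. D. Miller. A convexity property in the theory of random variables defined on a finite Markov chain. *Ann. Math. Statist.*, 32, 1961.

[13] I. Csiszár, T. M. Cover, and B.-S. Choi. Conditional limit theorems under Markov conditioning. *IEEE Trans. Inform. Theory*, 33, 1987.

[14] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23, 1952.

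[15] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 31, 1960.

[16] S. V. Nagaev. More exact statement of limit theorems for homogeneous Markov chains. *Theory Probab. Appl.*, 6, 1961.

[17] P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. *Ann. Probab.*, 8, 1980.

[18] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12, 1984.

[19] H. Yu, A. R. Mahmood, and R. S. Sutton. On generalized Bellman equations and temporal-difference learning. *J. Mach. Learn. Res.*, 19, 2018.

[20] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

## Appendix A. Derivation of main results

### A.1 Proof of Lemma 2

We follow [16], keeping the estimates uniform in $t$. For complex $z$, define $K_z$ using $\beta e^{z\ell}$ in place of $\pi^t\beta^{1-t}$. Then
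$$\mathbb E^t_se^{iuL_n}=e^{-n\Lambda(t)}(K_{t+iu}^nh_t)(s)/h_t(s).$$
The Perron eigenvalue of $K_t$ is simple and strictly dominant. By analytic perturbation and compactness of $[0,1]$, there are $u_0>0$ and $\vartheta<1$ with the following property. For $z=t+iu$ with $t\in[0,1]$ and $|u|\le u_0$, the function $\Lambda$ and the spectral projection $E_z$ extend analytically, and
$$K_z^n=e^{n\Lambda(z)}E_z+K_z^n(I-E_z),\qquad\|K_z^n(I-E_z)\|\le C\vartheta^ne^{n\Lambda(t)}.$$
Since $I-E_z$ is a projection and $(I-E_z)h_t=O(|u|)$,
$$\mathbb E^t_se^{iuL_n}=e^{n(\Lambda(t+iu)-\Lambda(t))}(1+O(|u|))+O(|u|\vartheta^n).$$

Moreover, $\Lambda(t+iu)-\Lambda(t)=iu\Lambda'(t)-u^2\Lambda''(t)/2+O(|u|^3)$, and $\sigma_0^2:=\min_{[0,1]}\Lambda''>0$. After decreasing $u_0$, the difference $\Delta(u)$ between the characteristic functions of $L_n$ and of the Gaussian law satisfies
$$|\Delta(u)|\le C(|u|+n|u|^3)e^{-n\sigma_0^2u^2/4}+C|u|\vartheta^n .$$
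Esseen's smoothing inequality [20, Section XVI.3] bounds the uniform distance between the distribution functions by an absolute constant times
$$\int_{-u_0}^{u_0}\frac{|\Delta(u)|}{|u|}\,du+\frac{f_{\max}}{u_0},$$
where $f_{\max}$ is the maximum of the Gaussian density. Both terms are at most $C/\sqrt n$. ∎

### A.2 Proof of Lemma 3

Fix $s$. Unmarked probabilities and expectations refer to $\mathbb P^Q_s$, and under both laws the path is continued after time $n$ according to $Q$. The kernels $Q_t$, $t\in[0,1]$, have a common support and positive entries bounded below. All bounds on return times and mixing are therefore uniform in $t$.

Say that $Y$ has *proxy* $v$ if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2v/2}$ for all real $\lambda$. For $\lambda>0$, the Jensen and Cauchy–Schwarz inequalities give
$$\exp(\lambda\mathbb E[Z_i|Y|])\le\mathbb E[Z_ie^{\lambda|Y|}]\le\sqrt{2\chi}\,e^{\lambda^2v}.$$
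Optimizing over $\lambda$ yields
$$\mathbb E[Z_i|Y|]\le\sqrt{2v\ln(2\chi)},\qquad i=1,2.\tag{A.1}$$

Let $\delta(s,a,s')$ satisfy $|\delta|\le1$ and have zero conditional mean under $Q$ at every state. Write $\delta_j=\delta(s_j,a_j,s_{j+1})$. For $1\le k\le n$, consider the two choices
$$F=\sum_{j<k}\delta_j,\quad v=k;\qquad\qquad F=\mathbf 1_{\mathcal B}-\mathbb P(\mathcal B),\quad v=1.$$
In both, $|F|\le v\le k$, and $F$ has proxy $v$ by Hoeffding's lemma, applied conditionally in the first case. We show that
$$|\mathbb E_{\mu_s}F|\le C\sqrt{kv}\,\varepsilon.\tag{A.2}$$
The second choice then gives item 2.

Under $Q$, the excursions from $s$ back to $s$ are independent and identically distributed, and their lengths have exponential tails. By the exponential Markov inequality, there is a constant $b\in(0,1/4)$ such that, with $J=\lfloor bn\rfloor$, the event
$$\mathcal E=\{\text{the first }J\text{ excursions end by time }n_1\}$$
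satisfies $\mathbb P(\mathcal E^c)\le e^{-bn}$.

If $\varepsilon^2>b/2$, then (A.2) follows from $|F|\le v$. We may thus assume $\ln(2\chi)\le bn/2$. Since $\chi\ge1$, this gives $bn>1$ and $J\ge bn/2$. Moreover,
$$\mu_s(\mathcal E^c)=\mathbb E[Z_1\mathbf 1_{\mathcal E^c}]\le\sqrt{\chi e^{-bn}}\le e^{-bn/4}\le C\varepsilon .$$

*Case $k\le J$.* The variable $F$ is a function of the first $k$ excursions. Evaluate this function on each of the first $p=\lfloor J/k\rfloor\ge bn/(4k)$ disjoint groups of $k$ excursions, and let $\bar F$ be the average. By independence, $\bar F$ has proxy $v/p$.

A permutation of the first $J$ excursions preserves $\mathbb P$ and $\mathcal E$. On $\mathcal E$, it also preserves $(\rho_n,s_n)$, and hence $Z$. Since $\bar F\mathbf 1_{\mathcal E}$ is determined by the first $n_1$ transitions,
$$\mathbb E[ZF\mathbf 1_{\mathcal E}]=\mathbb E[Z\bar F\mathbf 1_{\mathcal E}]=\mathbb E[Z_1\bar F\mathbf 1_{\mathcal E}].$$
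By (A.1),
$$|\mathbb E_{\mu_s}F|\le\sqrt{2v\ln(2\chi)/p}+v\,\mu_s(\mathcal E^c)\le C\sqrt{kv}\,\varepsilon .$$

*Case $k>J$.* Here $k>bn$, so $\sqrt k\,\varepsilon\ge\sqrt{b\ln2}$ and the claim for the second choice is immediate. For the first choice, split the sum at time $n_1$. Each piece has proxy $n$ and is determined by its own part of the window. Applying (A.1) with $Z_1$ and with $Z_2$ gives $|\mathbb E_{\mu_s}F|\le2\sqrt2\,n\varepsilon\le Ck\varepsilon$. This proves (A.2).

For item 1, now let $\delta=r+\gamma V^Q(s')-V^Q(s)$, which has zero conditional mean under $Q$. Geometric mixing gives $|V^Q(s')-V^Q(s)|\le Cr_{\max}$, uniformly in $\gamma$. Since $(1-\gamma)\|V^Q\|_\infty\le r_{\max}$,
$$|\delta|\le Cr_{\max}.\tag{A.3}$$
By (A.2), $|\mathbb E_{\mu_s}\sum_{j<k}\delta_j|\le Cr_{\max}k\varepsilon$ for every $k\le n$. The sequence $(\gamma^j)_{j<n}$ is a nonnegative combination of the sequences $(\mathbf 1\{j<k\})_{j<n}$. Therefore,
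$$|(T_\omega V^Q-V^Q)(s)|=\Big|\mathbb E_{\mu_s}\sum_{j<n}\gamma^j\delta_j\Big|\le Cr_{\max}\,\varepsilon\,\frac{1-\gamma^n}{1-\gamma}.$$
Since $T_\omega$ is a $\gamma^n$-contraction in $\|\cdot\|_\infty$, division by $1-\gamma^n$ gives item 1. ∎

## Appendix B. Examples for Theorems 1 and 4

**Example 3 (sharpness of Theorem 1).** Take one state, two distinct policies of full support, the reward $r=\ell$, and $c=e^{nH}$. Then $t(n^{-1}\ln c)=1$ and $V_1=H/(1-\gamma)$. The actions are exchangeable under the clipped law $\mu$, so $(1-\gamma)V_{n,c}=\mathbb E_\mu L_n/n$.

Put $X_n=(L_n-nH)/\sqrt n$. Under $\pi$, these variables have bounded second moments and converge in law to $X\sim\mathcal N(0,\Lambda''(1))$. The density of $\mu$ with respect to the target law is proportional to $\min\{1,e^{-\sqrt nX_n}\}$. Consequently,
$$\sqrt n\,(1-\gamma)(V_1-V_{n,c})=-\mathbb E_\mu X_n\to-\mathbb E[X\mid X<0]>0 .$$
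The middle expression does not depend on $\gamma$.

**Example 4 (clipping creates instability).** Fix $n$, $c$ and $\gamma$. Take two states and two actions, and let the next state be uniform regardless of the state and action. At state 1, let $\pi=\beta$. At state 2, let $\pi$ choose action 1 surely and $\beta$ choose it with probability $p$. Put $\Phi=(\epsilon,1)^\top$ with $\epsilon=\gamma^n/2$.

Since $P^\pi=P^\beta$, the unclipped algorithm has the on-policy mean dynamics and is stable at every horizon. For the clipped algorithm, the scalar governing (2) is
$$\bar N=\mathbb E\big[\min\{\rho_n,c\}\,\phi(s_0)\big(\phi(s_0)-\gamma^n\phi(s_n)\big)\big].$$
Windows that visit state 2 before time $n$ contribute at most $cp$ in absolute value. The other windows have total probability $2^{-n}$ and ratio one. Thus, as $p\to0$,
$$\bar N\to2^{-n}\min\{1,c\}\,\epsilon\Big(\epsilon-\gamma^n\frac{1+\epsilon}{2}\Big)=-2^{-n}\min\{1,c\}\,\epsilon^3<0 .$$
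For small $p$, iteration (7) is therefore unstable for every step-size. Here $d_{\min}=1/2$, and the sufficient horizon of [4, Theorem 4] is at most $\lceil\ln\sqrt2/\ln(1/\gamma)\rceil$, whereas $n$ was arbitrary.
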